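# A Short Proof of the Fast Pruning Bound for Mean-based Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract** Exhaustive subgroup discovery depends on upper bounds for the scores of the subsets of a subgroup. For the mean-based measures with size exponent $a\in[0,1]$, Lemmerich, Atzmueller and Puppe showed that such a bound can be computed from the size of the subgroup and its $n$ largest target values. Their proof rests on a separate lemma that locates and classifies the critical point of an auxiliary function. We prove the theorem at full strength in a few lines. For $a>0$, the auxiliary function is convex in the size factor $|r|^a$ of a subset $r$, and for $a=0$ it is monotone. The proof also allows the subgroup size to be replaced by any upper bound. In addition, we show that the theorem holds for all datasets exactly if $a\le 1$, and we obtain the closed-form bounds of the same authors for these measures from one sharper inequality.

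**Keywords** subgroup discovery · numerical data · optimistic estimates · pruning · convexity

## 1 Introduction

Subgroup discovery searches for describable parts of a dataset in which a target attribute behaves unusually (Klösgen 1996; Wrobel 1997). For a numerical target, a common score is the shift of the mean multiplied by a power of the subgroup size. An exhaustive search can discard a whole branch once an *optimistic estimate* shows that no subset of the current subgroup scores high enough.

Lemmerich, Atzmueller and Puppe (2016), abbreviated LAP below, developed a collection of such estimates. They do not label any result as their main theorem. We address their Theorem 9, the *fast bound*, which is the one theorem whose proof extends into their appendix. It allows a scan over the sorted target values to stop early. To bound what the unseen instances can contribute, one pretends that all of them carry the last value seen, and then checks only two options: adding none of them or adding all of them.

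The difficulty is to explain why no intermediate number of instances can do better. The relevant score is in general neither monotone nor convex in that number, and LAP settle the matter by a case analysis with two derivatives. In this paper, we show that a change of variable removes this work. The only analytic facts that we need are that a non-positive power is convex, and that a convex function on an interval is largest at an endpoint.

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 contains the proof, followed by complementary results on which it does not depend. Section 5 compares the two proofs, and Section 6 concludes.

## 2 Related Work

Optimistic estimates were brought to subgroup discovery by Wrobel (1997), and Grosskreutz et al. (2008) studied their tightness. For numerical targets, Webb (2001) bounded the impact measure ($a=1$) by the sum of the positive deviations from the overall mean. Morishita and Sese (2000) bounded measures that are convex in the size and the target sum by evaluating the vertices of a polygon. We also maximize a convex function at extreme points. Their result does not apply here, however, since the mean-based measures are in general not convex in those coordinates (LAP, Lemma 2).

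The closest work is LAP itself, which builds on the dissertation of Lemmerich (2014). The fast bound is theirs, as are the comparison with the best subset of equal size and the auxiliary function used below. Boley et al. (2017, Proposition 1) extended that comparison to general monotone measures of central tendency. Their estimate ranges over all prefixes of the sorted subgroup, whereas the fast bound uses only the first $n$. We know of no proof of the fast bound that avoids the analysis of critical points given by LAP.

Two standard ideas from optimization enter our argument. Bounding a sum by a threshold plus the total excess over that threshold is familiar from the work of Rockafellar and Uryasev (2000) and of Ogryczak and Tamir (2003). Making a sum of powers convex by a change of variable is the basic device of geometric programming (Duffin et al. 1967). Our contribution is to observe that the size factor of the measure is a suitable variable for this problem. No result from the cited works is assumed in the proofs.

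## 3 Background

A dataset is a finite set of instances $c$ with real target values $T(c)$. Its overall target mean is $\mu_\emptyset$. For a non-empty set $r$ of instances with target mean $\mu_r$, the *mean-based interestingness measure* with exponent $a$ is

$$q^a(r)=|r|^a\,(\mu_r-\mu_\emptyset).$$

LAP consider $a\in[0,1]$. The empty set has no mean and is not scored.

A subgroup description $P$ covers a set $sg(P)$ of $i_P\ge1$ instances, and every specialization of $P$ covers a subset of $sg(P)$. Hence, any number that bounds $q^a(r)$ for all non-empty $r\subseteq sg(P)$ is an optimistic estimate for $P$.

We sort the target values in $sg(P)$ as $t_1\ge\dots\ge t_{i_P}$, breaking ties arbitrarily, and write $s_j$ for the set of the first $j$ instances. Finally, $x_+=\max(x,0)$.

## 4 Optimistic Estimates for Mean-based Measures

This section first proves the fast bound. It then examines the limits of that bound and turns to bounds in closed form.

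### 4.1 The Fast Bound

Suppose that a scan has read the $n$ largest values. For $N=i_P$, the following statement is Theorem 9 of LAP. Allowing $N\ge i_P$ covers the form used in their algorithm *NumBSD*, where the exact size is not yet known during the scan.

**Theorem 1** *Let $a\in[0,1]$ and $1\le n\le i_P\le N$. Put $\sigma=t_1+\dots+t_n$ and $\theta=t_n$. Then every non-empty $r\subseteq sg(P)$ satisfies*

$$q^a(r)\le\max\left(q^a(s_1),\dots,q^a(s_n),\;N^a\left(\frac{\sigma+(N-n)\,\theta}{N}-\mu_\emptyset\right)\right).\tag{1}$$

*Proof* Let $j=|r|$. If $j\le n$, then $q^a(r)\le q^a(s_j)$, since no $j$ values have a larger mean than the $j$ largest.

Now let $n<j\le N$. The total excess of the subgroup over $\theta$ is $E=\sum_k(t_k-\theta)_+=\sigma-n\theta\ge0$. Thus $\mu_r\le\theta+E/j$, and

$$q^a(r)\le g(j):=(\theta-\mu_\emptyset)\,j^a+E\,j^{a-1}.$$

The last two entries of the maximum in (1) are $g(n)$ and $g(N)$, so it suffices to show that $g(j)\le\max(g(n),g(N))$.

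For $a=0$, the function $g$ is non-increasing. For $a>0$, substitute $u=j^a$:

$$g(j)=(\theta-\mu_\emptyset)\,u+E\,u^{1-1/a}.\tag{2}$$

The right side is a linear function plus a non-negative multiple of a non-positive power, so it is convex in $u>0$. Since $j^a$ lies between $n^a$ and $N^a$, the claim follows. □

The proof makes no assumption on the signs of the scores or of $\theta-\mu_\emptyset$, and it permits ties. For $n=i_P=N$, the statement says that some $s_j$ is a best subset, which is Theorem 1 of LAP.

*Example 1* The running example of LAP has $\mu_\emptyset=50$ and a subgroup with the values $100,75,53,12$. Take $n=2$ and $N=4$, so that $\theta=75$ and $E=25$.

For $a=1$, we get $g(j)=25j+25$ and the bound $\max(50,75,125)=125$, in agreement with their Example 4.

For $a=1/2$, we get $g(j)=25\sqrt j+25/\sqrt j$. This is strictly concave in $j$ for $j>3$, but in the variable $u=\sqrt j$ it is the convex function $25(u+1/u)$. Its values at $j=2,3,4$ are approximately $53.0$, $57.7$ and $62.5$, and the bound is $62.5$.

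### 4.2 Limits of the Fast Bound

The bound (1) cannot be lowered without further information. Given $t_1,\dots,t_n$, $N$ and $\mu_\emptyset$, form a subgroup from these $n$ values and $N-n$ further copies of $\theta$. Add one instance outside the subgroup, with its value chosen so that the overall mean is $\mu_\emptyset$. Every entry of the maximum in (1) is then the score of a subset of this subgroup.

The substitution (2) also indicates which exponents are admissible, because $u^{1-1/a}$ is convex for every non-zero $a\le1$ and strictly concave for $a>1$.

**Theorem 2** *For a real exponent $a$, inequality (1) holds for all datasets and all $P,n,N,r$ as in Theorem 1 if and only if $a\le1$.*

*Proof* For $a<0$, the exponent $1-1/a$ is greater than $1$. Hence (2) is still convex in $u$, and $j^a$ still lies between $n^a$ and $N^a$. The rest of the proof of Theorem 1 is unchanged.

For $a>1$, take a dataset of $L\ge4$ instances, one with the value $L-1$ and all others with the value $-1$. Let $P$ cover all of them, and put $n=2$ and $N=L$. Then $\mu_\emptyset=0$ and $q^a(s_j)=j^{a-1}(L-j)$. The right side of (1) is

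$$\max\left(L-1,\;2^{a-1}(L-2),\;0\right).$$

As $3^{a-1}>2^{a-1}>1$, the score $q^a(s_3)=3^{a-1}(L-3)$ exceeds this value for all sufficiently large $L$. □

### 4.3 Bounds in Closed Form

LAP also give estimates that need no sorting. Let

$$S=\sum_k(t_k-\mu_\emptyset)_+,\qquad D=t_1-\mu_\emptyset,$$

and let $\widetilde p$ count the instances of $sg(P)$ with a value above $\mu_\emptyset$. Their Theorems 10 and 11 give the estimate $S$, which for $a=1$ is due to Webb (2001). Their Theorem 12 gives $\widetilde p^{\,a}D$. If $D\le0$, then no subset has a positive score, so we consider $D>0$. Both estimates then follow by writing a positive score as a weighted geometric mean.

**Theorem 3** *Let $a\in[0,1]$ and $D>0$. Then every non-empty $r\subseteq sg(P)$ satisfies*

$$q^a(r)\le S^aD^{1-a}\le\min\left(S,\;\widetilde p^{\,a}D\right).$$

*For $a=1$, some subset attains the bound $S$.*

*Proof* Put $\delta=\mu_r-\mu_\emptyset$. The first inequality is clear if $\delta\le0$. Otherwise,

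$$q^a(r)=(|r|\,\delta)^a\,\delta^{1-a}\le S^aD^{1-a},$$

because $|r|\,\delta\le S$ and $\delta\le D$. The second inequality follows from $D\le S\le\widetilde p\,D$. For $a=1$, the instances with a value above $\mu_\emptyset$ form a subset with score $S$. □

*Example 2* In Example 1, we have $S=78$, $D=50$ and $\widetilde p=3$. For $a=1/2$, the two estimates of LAP are $78$ and approximately $86.6$. Theorem 3 gives $\sqrt{3900}\approx62.4$, and the best subset scores approximately $53.0$.

## 5 Comparison of the Proofs

Both proofs of the fast bound reduce it to the same function, since the function $f^a(x)$ of LAP equals $g(n+x)$. They differ in how they show that this function is largest at an endpoint, which is where most of the original proof is spent. Table 1 lists the steps.

**Table 1** Steps needed to show that $g(j)\le\max(g(n),g(N))$.

| Step | LAP, Lemma 1 | Theorem 1 above |
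|---|---|---|
| Cases treated separately | $a=1$; $\sigma=n\theta$; $a=0$ or $\theta=\mu_\emptyset$ | $a=0$ |
| First derivative | computed and factored | not needed |
| Critical point | solved for explicitly | not needed |
| Second derivative | computed, factored and evaluated at the critical point | not needed |
| Concluding argument | the only possible interior extremum is a minimum | (2) is convex |

The new proof also shows what each hypothesis is for. The descending order makes $E$ both the total excess over $\theta$ and non-negative, and the condition $a\le1$ makes the power in (2) convex.

## 6 Conclusions

We gave a short, self-contained proof of the fast bound of Lemmerich, Atzmueller and Puppe for the whole range $a\in[0,1]$, with the subgroup size replaced by any upper bound. One substitution takes the place of their analysis of critical points, and it also points to $a\le1$ as the exact range of validity. For $a\in[0,1]$ and subgroups with a value above the overall mean, a separate factorization yields the estimate $S^aD^{1-a}$, which is at least as tight as both of their closed-form estimates for these measures.

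This estimate uses only statistics that their algorithm *SD-Map\** already stores. We have not measured its effect on runtimes, which is a natural question for future work.
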